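# Admissibility Cuts Can Leave a Linear Congestion Gap in Shortest-Path Routing Optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** IP networks, OSPF routing optimization, ECMP flow, valid inequalities, branch-and-cut, lower bounds

## Abstract

Exact methods for OSPF/ECMP routing optimization combine a flow model with cuts expressing that the routing is admissible, i.e., induced by link weights. We determine the worst-case strength of this approach for minimizing congestion. The plain multicommodity flow bound is always within a factor $|\mathcal E|$, the number of links, of the optimum. We construct directed networks of bounded degree, with polynomially bounded capacities, in which a factor $\Omega(|\mathcal E|)$ remains in two much stronger settings.

The first is the integer program with every admissibility cut that involves at most a certain constant fraction of the destinations. The second is the relaxation with all valid inequalities for the admissible routings and all valid inequalities for the flow model. There the gap persists until branching on the routing variables has created $2^{\Omega(|\mathcal E|)}$ leaves. For single-path routing on $|\mathcal V|$ nodes the worst-case gap is $\Theta(|\mathcal V|^2)$.

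We also show that every inadmissible, subpath-closed single-path routing can be expanded into full-duplex networks with two capacity values and a linear gap. The constant in this gap depends on the size of the original routing. Cuts derived jointly from the flow model and admissibility are not covered by our results.

## 1 Introduction

The operator of an IP network steers traffic by choosing link weights. Routers forward packets along shortest paths and, under the ECMP rule, divide the traffic for a destination equally among the outgoing links of those paths. A basic task of traffic engineering is to find weights that minimize the congestion, the largest ratio of load to capacity.

Exact methods introduce binary variables for the routing tables and treat two requirements separately. The tables must carry the traffic, and they must belong to the set $\mathcal U$ of admissible routings [1], [2], [3]. Tomaszewski, Pióro, Dzida, Mycek and Zagoźdżon [1] identify a strong representation of $\mathcal U$ as the deciding factor for integer programming. They derive general cuts by LP duality, together with inexpensive transit, split and cycle cuts. The inexpensive cuts, like the valid cycles of Broström and Holmberg [4], involve at most two destinations.

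Such local conditions do not characterize $\mathcal U$ [5], and there are infinitely many minimal obstructions [6]. This leaves open how much the missing conditions matter for the optimal value, and how much a perfect representation of $\mathcal U$ would achieve.

The large gaps known to us compare shortest-path routing with models that do not require the routes of different demands to be consistent. For ECMP they are $\Omega(|\mathcal V|)$ [7], [8] and $\Omega(|\mathcal V|\log|\mathcal V|)$ [9]. For single shortest paths, Bley [10] proved a gap of $\Omega(|\mathcal V|^2)$ against unsplittable flows and of $\Omega(|\mathcal V|)$ against destination-based single-path routing. He also proved hardness of approximation. Hardness does not settle our questions, since the relaxations we consider need not be solvable in polynomial time.

We show that gaps of these orders survive even when the tables of any $\Omega(|\mathcal V|)$ destinations must be realizable together. They also survive a perfect representation of $\mathcal U$ combined with exponentially much branching. In particular, Bley's gap against destination-based routing rises to the optimal order $|\mathcal V|^2$.

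We use several known devices:

- cancellation of path lengths as a certificate of inadmissibility [4], [5], [6];
- the chain of equal splits [7], and harmonic capacities [9];
- the funnelling of many demands through two nodes [10];
- the midpoint argument for hiding sets [11] and for branching trees [12], [13].

The new element is a conflict that no small set of tables reveals, whose resolution forces linearly many demands together.

Section 2 formulates the problem and Section 3 constructs the conflict. Section 4 derives the bounds for valid inequalities and branching. Section 5 shows that every single-path conflict missed by the combinatorial cuts can be made expensive.

## 2 Routing problem formulation

A network is a directed graph $(\mathcal V,\mathcal E)$. Link $e$ leads from $a(e)$ to $b(e)$ and has capacity $c_e>0$. The demand from $v$ to $t$ is $h_{vt}\ge0$, and $\bar h_t=\sum_v h_{vt}$.

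A *routing* is a binary vector $u=(u_{et}:e\in\mathcal E,\ t\in\mathcal V)$. Its *table* for $t$ is $\{e:u_{et}=1\}$. It is *single-path* if no table has two links leaving the same node.

For positive weights $w$, let $u(w)_{et}=1$ exactly when $e$ begins a shortest path from $a(e)$ to $t$. The routings $u(w)$ are *admissible* and form the set $\mathcal U$. We consider the problem of [1] with congestion as the objective:

$$
\begin{aligned}
\mathbf P:\quad \min\ \ &\theta\\
\text{s.t.}\ \ &\textstyle\sum_{e:a(e)=v}x_{et}-\sum_{e:b(e)=v}x_{et}=h_{vt} && v\ne t &&\text{(1a)}\\
&\textstyle\sum_t x_{et}\le\theta c_e && e\in\mathcal E &&\text{(1b)}\\
&0\le x_{et}\le \bar h_tu_{et} && e\in\mathcal E,\ t\in\mathcal V &&\text{(1c)}\\
&0\le z_{a(e)t}-x_{et}\le \bar h_t(1-u_{et}) && e\in\mathcal E,\ t\in\mathcal V &&\text{(1d)}\\
&u\in\mathcal U. && &&\text{(1e)}
\end{aligned}
$$

In [1], condition (1e) is expressed by big-$M$ constraints, which also allow incomplete tables. For sufficiently large $M$ that set contains ours, so its valid inequalities are valid for $\mathcal U$.

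Let $\theta(w)$ be the congestion of the ECMP flow of $w$, and let $\theta^*$ be the optimum of $\mathbf P$. Let $\theta^{\rm SP}$ be the minimum of $\theta(w)$ over weights that give every demand a unique shortest path. Let $\theta^{\rm LP}$ be the minimum congestion of a multicommodity flow.

A routing is *realizable on* $T\subseteq\mathcal V$ if its tables for $T$ are those of some $u(w)$. It is *$k$-consistent* if it is realizable on every set of at most $k$ destinations. Equivalently, it satisfies every inequality that is valid for $\mathcal U$ and involves at most $k$ destinations. Let $\theta_k$ be the optimum of $\mathbf P$ when (1e) is replaced by the requirement that $u$ be binary and $k$-consistent.

The following bound is essentially the $|\mathcal E|$-approximation of [10].

**Proposition 2.1.** $\theta^{\rm LP}\le\theta_k\le\theta^*\le\theta^{\rm SP}\le|\mathcal E|\,\theta^{\rm LP}$.

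**Proof.** Only the last inequality needs an argument. Number the links $e_1,e_2,\dots$ by non-increasing capacity and put $w(e_i)=2^i$. Shortest paths are then unique. If the shortest path of a demand uses $e_i$, every path of that demand contains some $e_j$ with $j\ge i$. The load of $e_i$ is therefore at most $\theta^{\rm LP}\sum_{j\ge i}c_{e_j}\le|\mathcal E|\,\theta^{\rm LP}c_{e_i}$. □

**Remark 2.2.** In an acyclic network we may use arbitrary real weights. Let $\phi$ be a large multiple of a topological numbering. Adding $\phi(b(e))-\phi(a(e))$ to each $w(e)$ makes the weights positive and preserves all shortest paths.

## 3 Routing feasibility

We first construct a list of preferences between paths. They cannot all hold, but they can if any one is dropped.

Fix $k\ge3$. The *ladder* has nodes $A_l,B_l,C_l,D_l,Q_l,Y_l,Z_l$ for $1\le l\le k$, nodes $X_0,\dots,X_k$, and nodes $P_2,\dots,P_k$. We also write $P_1=Z_1$ and $P_{k+1}=Z_k$. Its links are those occurring in Table 1, where paths are given by their nodes. The symbol $[A_lQ_l]$ stands for either of the paths $A_lQ_l$ and $A_lY_lQ_l$. There is one *row* for each type and each permitted $l$.

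| Type | Range | Level | Intended path | Other path |
|---|---|---|---|---|
| 0 | one row | 1 | $A_1Y_1X_0X_1\cdots X_kB_k$ | $A_1Z_1Z_2\cdots Z_kB_k$ |
| 1 | $l\le k$ | 2 | $[A_lQ_l]B_l$ | $A_lY_lX_{l-1}X_lB_l$ |
| 2 | $l\le k$ | 3 | $A_lP_lD_l$ | $[A_lQ_l]D_l$ |
| 3 | $l\le k$ | 3 | $C_lP_{l+1}B_l$ | $C_lQ_lB_l$ |
| 4 | $l<k$ | 4 | $A_{l+1}Y_{l+1}X_lB_l$ | $A_{l+1}P_{l+1}B_l$ |
| 5 | $l<k$ | 4 | $C_lZ_lZ_{l+1}D_{l+1}$ | $C_lP_{l+1}D_{l+1}$ |
| 6 | $l\le k$ | 5 | $C_lQ_lD_l$ | $C_lZ_lD_l$ |

*Table 1: The ladder*

**Lemma 3.1.** The ladder is acyclic. The pairs joined by more than one path are $(A_l,Q_l)$, $(Y_l,B_l)$, and the end nodes of the rows. The end nodes of a row are joined only by the listed paths.

**Proof.** The nodes $B_l,D_l$ have no outgoing links. Apart from themselves, the following nodes reach exactly the nodes listed, each by a unique path:

- $Q_l$ reaches $B_l$ and $D_l$;
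- $P_l$, for $2\le l\le k$, reaches $B_{l-1}$ and $D_l$;
- $X_l$ reaches the nodes $X_j,B_j$ with $j\ge l$;
- $Z_l$ reaches $B_k$ and the nodes $Z_j,D_j$ with $j\ge l$.

The successors of $Y_l$ are $Q_l,X_{l-1}$. Those of $A_l$ are $P_l,Q_l,Y_l$, and those of $C_l$ are $P_{l+1},Q_l,Z_l$. Intersecting the sets reached from distinct successors gives the stated pairs and paths. □

Given real weights, define the *margin* $\lambda_\rho$ of row $\rho$ as the length of its other path minus the length of its intended path. Here $[A_lQ_l]$ is read as the shorter version. Put $\mu_l=w(A_lY_lQ_l)-w(A_lQ_l)$.

**Lemma 3.2.** The margins sum to zero. Conversely, any margins with sum zero, together with any $\mu_1,\dots,\mu_k$, are attained by some real weights.

**Proof.** Split the paths into *pieces*. These are $[A_lQ_l]$, the paths $A_lY_lX_{l-1}$, and all links not contained in them. Table 2 lists where each piece occurs. A bracketed type applies at the end of the ladder.

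| Piece | Intended in type | Other in type |
|---|---|---|
| $A_lY_lX_{l-1}$, $X_lB_l$ | 4 (0) | 1 |
| $X_{l-1}X_l$ | 0 | 1 |
| $[A_lQ_l]$ | 1 | 2 |
| $Q_lB_l$ | 1 | 3 |
| $A_lP_l$ | 2 | 4 (0) |
| $P_{l+1}B_l$ | 3 | 4 (0) |
| $P_lD_l$ | 2 | 5 (6) |
| $C_lP_{l+1}$ | 3 | 5 (6) |
| $Z_lZ_{l+1}$ | 5 | 0 |
| $C_lZ_l$ for $l<k$, $Z_lD_l$ for $l>1$ | 5 | 6 |
| $Q_lD_l$ | 6 | 2 |
| $C_lQ_l$ | 6 | 3 |

*Table 2: Each piece occurs once with each sign*

Hence the margins sum to zero.

For the converse, form a graph whose vertices are the rows, with one arc per piece joining its two rows. The margin vector is the image of the piece lengths under the incidence matrix of this graph. The graph is connected, because every row of nonzero type shares a piece with a row of lower level. Thus every vector with sum zero is such an image. Finally, with $w(A_lY_l)=0$, the piece lengths and the $\mu_l$ can be prescribed independently. □

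We now add capacities and demands. Let $K$ be a nonzero $m\times m$ matrix of nonnegative integers. Put $\sigma=\sum_{i,j}K_{ij}$ and $R=4\sigma^2$. The network $G(k,K)$ is built from two ladders, the second marked by primes.

1. Each row of level $j$, in each ladder, gets a *large demand* of volume $R^j$ between its end nodes. The capacity of a link is the total volume of the large demands that have an intended path through it.
2. In the first ladder, subdivide $Z_1Z_2$ by nodes $g_1,\dots,g_m$ and $Z_2Z_3$ by nodes $f_1,\dots,f_m$, in these orders, keeping the capacities. Add *chords* $g_if_i$ of capacity $\sigma$. Do the same in the second ladder.
3. For each $K_{ij}>0$, add a *bridge* $f_ig'_j$ of capacity $K_{ij}$ and a *small demand* of volume $K_{ij}$ from $g_i$ to $f'_j$.

This network is acyclic. No large demand has a path through a bridge, and only those of type 0 have paths through a chord.

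**Proposition 3.3.** Let $w$ be positive weights on $G(k,K)$ with $\theta(w)<\sigma$. Then for some $r\ge1$ there are $r$ bridges leaving one node, each with load at least $\sigma/(r+1)$. If all demands have unique shortest paths, some bridge has load $\sigma$.

**Proof.** Consider a row of nonzero type and level $j$. Each of its other paths contains a link of capacity at most $R^{j-1}$. For types $1,\dots,6$ this link is, respectively,

$$X_{l-1}X_l,\qquad A_lQ_l\text{ or }Y_lQ_l,\qquad Q_lB_l,\qquad A_{l+1}P_{l+1},\qquad C_lP_{l+1},\qquad C_lZ_l .$$

If such a path were shortest, Lemma 3.1 shows that it would carry at least a quarter of the demand. The congestion would then be at least $R/4\ge\sigma$. So all rows of nonzero type have positive margins, where a subdivided link is given the total weight of its parts.

By Lemma 3.2, the margin of type 0 is negative. The whole demand of type 0 therefore goes through $Z_1$ to $g_1$. If it used chords, the first one would carry at least $R/2$, which exceeds $\sigma$ times its capacity. Hence its unique shortest path contains

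$$g_1\cdots g_m\,Z_2\,f_1\cdots f_m .$$

Consequently the shortest path from any $g_i$ to any $f_j$ is unique and passes through $Z_2$. The same holds in the second ladder.

A shortest path of a small demand consists of a shortest $g$–$f$ path, a bridge, and a shortest $g'$–$f'$ path. It thus passes through both $Z_2$ and $Z'_2$. Between these two nodes, all small demands are routed like a single demand of volume $\sigma$.

All of this volume reaches the first node $f_i$ at which a bridge is used. There it is divided equally among $r$ bridges and possibly the link $f_if_{i+1}$. If shortest paths are unique, it is not divided. □

Next we define routings that avoid this concentration. Let $W$ consist of $Z_2$, $Z'_2$ and all nodes $g_i,f_i,g'_i,f'_i$. Fix weights on the links inside $W$:

- each chord has weight $-2m$;
- the bridge $f_ig'_j$ has weight $i-j$;
- all remaining links have weight $0$.

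Perturb the chords and bridges, by less than $1/2$ in total, so that different sets of them have different total weights. Shortest paths inside $W$ are then unique.

With these weights the small demand from $g_i$ to $f'_j$ takes the path

$$g_i\,f_i\,g'_j\,f'_j. \tag{2}$$

Indeed, a path with two chords must use a bridge $f_\alpha g'_\beta$ with $\alpha\ge i$ and $\beta\le j$. Its unperturbed length is at least $-4m+i-j$, with equality only for (2). A path with fewer chords has unperturbed length at least $-3m+1$, which is larger.

Only four links leave $W$. They enter $D_2$, $Z_3$, $D'_2$ and $Z'_3$, which reach disjoint sets of nodes, by unique paths. Hence the fixed weights determine the next hop of every node of $W$ for every destination, whatever the other weights are.

The only nodes outside $W$ that reach $W$ are $A_1,C_1,C_2,Z_1$ and their copies, each through one outgoing link. So a node outside $W$ has a choice of next hop only for the pairs in Lemma 3.1.

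For $s\in\{\mathsf{QX},\mathsf{YQ},\mathsf{QQ},\mathsf{YX}\}^k$ define a single-path routing $u^s$, using the same rules in both ladders:

- Nodes of $W$ use the next hops just determined.
- The source of a row of type other than 1 uses, for the destination of that row, the first link of the intended path.
- The remaining choices are given by the *state* $s_l$, as in Table 3.
- A node with only one link leading to a destination uses that link.

| State $s_l$ | Next hop of $A_l$ towards $Q_l$ and $B_l$ | Next hop of $Y_l$ towards $B_l$ | $\mu_l$ | Margin of row $l$ of type 1 |
|---|---|---|---|---|
| $\mathsf{QX}$ | $Q_l$ | $X_{l-1}$ | $2$ | $1$ |
| $\mathsf{YQ}$ | $Y_l$ | $Q_l$ | $-1$ | $1$ |
| $\mathsf{QQ}$ | $Q_l$ | $Q_l$ | $1$ | $2$ |
| $\mathsf{YX}$ | $Y_l$ | $X_{l-1}$ | $-1$ | any negative value |

*Table 3: The states, and values that realize them*

**Proposition 3.4.** If no state equals $\mathsf{YX}$, then $u^s$ has congestion at most 1. If some state equals $\mathsf{YX}$, then $u^s$ is admissible.

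**Proof.** In the first case each large demand follows an intended path, and each small demand follows (2). All capacities are respected.

In the second case, give type 0 the margin $2m+1$ and types $2,\dots,6$ the margin 1. Take the $\mu_l$ and the margins of type 1 from Table 3, choosing the negative values so that all margins sum to zero. Lemma 3.2 provides ladder weights with these values. In each ladder, put the weight of $Z_1Z_2$ on $Z_1g_1$ and that of $Z_2Z_3$ on $f_mZ_3$. Use the fixed weights inside $W$.

A chord shortens the other path of type 0 by less than $2m+1$. Thus every row of type other than 1 has its intended path as its unique shortest path.

For a row of type 1 with margin $\lambda$, the paths $A_lQ_lB_l$, $A_lY_lQ_lB_l$ and $A_lY_lX_{l-1}X_lB_l$ have lengths

$$0,\qquad \mu_l,\qquad \min(0,\mu_l)+\lambda,$$

up to a common constant. Comparing them gives the next hops in Table 3. □

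## 4 Valid inequalities

**Theorem 4.1.** For every $N\ge2$ there are three acyclic networks with $O(N)$ nodes, and with integer capacities and demands bounded by a polynomial in $N$, such that:

- (a) the first has in- and out-degrees at most 3, and $\theta^*\ge N$;
- (b) the second has $\theta^*\ge\frac12N\ln N$;
- (c) the third has $\theta^{\rm SP}\ge N^2$.

Each has a set $\mathcal H$ of $2^N$ single-path routings with the following properties:

- (H1) every member has congestion at most 1;
- (H2) every member is $N$-consistent;
- (H3) the sum of any two distinct members is the sum of two admissible single-path routings.

**Proof.** Use $G(k,K)$ with $k=N+1$ and $m=2N$. Each claimed lower bound is at most $\sigma$, so it suffices to consider weights to which Proposition 3.3 applies.

For (a), let $K$ be the identity matrix. Then $r=1$, and a bridge of capacity 1 carries at least $\sigma/2=N$.

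For (b), let $K_{ij}=\lfloor m/j\rfloor$, so that $\sigma\ge\frac12m^2\ln m$. One of the $r$ bridges has capacity at most $m/r$. Its congestion is at least $\sigma/(2m)\ge\frac12N\ln N$.

For (c), let all entries of $K$ equal 1. A bridge of capacity 1 carries $\sigma=4N^2$.

In each case let $\mathcal H$ consist of the routings $u^s$ with $s\in\{\mathsf{QX},\mathsf{YQ}\}^k$ and an even number of states $\mathsf{YQ}$. There are $2^N$ of them, and Proposition 3.4 gives (H1).

For (H2), let $|T|\le N$. Some of the $N+1$ disjoint sets $\{Q_l,B_l,Q'_l,B'_l\}$ misses $T$. Change the corresponding state $s_l$ to $\mathsf{YX}$. The tables for $T$ are unchanged, and the routing becomes admissible.

For (H3), take distinct $u^s,u^{\tilde s}\in\mathcal H$. By parity, $s$ and $\tilde s$ differ at two positions $l\ne l'$. At each of them, one vector has $\mathsf{QX}$ and the other $\mathsf{YQ}$. Replace

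$$(s_l,s_{l'})\ \text{ by }\ (\mathsf{YX},\mathsf{QQ}),\qquad (\tilde s_l,\tilde s_{l'})\ \text{ by }\ (\mathsf{QQ},\mathsf{YX}).$$

The states $\mathsf{QX},\mathsf{YQ}$ together select the same next hops as $\mathsf{YX},\mathsf{QQ}$. So the sum of the two routings is unchanged. Both new routings contain the state $\mathsf{YX}$ and are admissible. □

Let $\mathcal F$ be the set of all $(x,z,u,\theta)$ satisfying (1a)–(1d) with $u$ binary and $N$-consistent. For a convex set $\mathcal C$, consider

$$\mathbf R(\mathcal C):\quad\min\{\theta:\ (x,z,u,\theta)\in\operatorname{conv}\mathcal F,\ \ u\in\operatorname{conv}\mathcal U,\ \ u\in\mathcal C\}. \tag{3}$$

This relaxation is at least as strong as any formulation of the flow model linked through $u$ to any formulation of $\mathcal U$, regardless of their sizes.

**Theorem 4.2.** In each network of Theorem 4.1 the following hold.

- (i) $\theta_N\le1$. The optimum remains at most 1 after adding any $2^N-1$ further linear inequalities valid for $\mathcal U$.
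- (ii) If fewer than $2^N$ convex sets cover all binary routings, then $\mathbf R(\mathcal C)$ has value at most 1 for one of these sets $\mathcal C$.
- (iii) If the sets in (ii) are obtained by fixing variables to 0 or 1, the conclusion holds even when $\mathcal F$ and $\mathcal U$ are restricted to $\mathcal C$ before their convex hulls are taken.

The same is true when all routings are required to be single-path.

**Proof.** By (H3), a linear inequality valid for $\mathcal U$ is violated by at most one member of $\mathcal H$. Together with (H1) and (H2), this gives (i).

For (ii), some $\mathcal C$ contains two members of $\mathcal H$. Extend them by their flows and by $\theta=1$ to points of $\mathcal F$. By (H3), the midpoint of these points is feasible in (3).

For (iii), the two admissible routings in (H3) agree with the two members of $\mathcal H$ wherever those agree with each other. Hence all four routings lie in $\mathcal C$.

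All routings used in this proof are single-path. □

The leaves of a branching tree on $u$ form a cover as in (ii), even when general integer disjunctions are allowed. In network (a), a branch-and-cut algorithm with the cuts of [1], or with any cuts valid for $\mathcal U$ or for $\mathcal F$, therefore needs $2^{\Omega(|\mathcal E|)}$ leaves to raise its bound above 1. The true optimum is $\Omega(|\mathcal E|)$. By (i), the two-phase approach of [1, Section 7] needs $2^{\Omega(|\mathcal E|)}$ cuts for the same purpose.

Proposition 2.1 shows that the gap $\Theta(|\mathcal E|)$ in (a) and the gap $\Theta(|\mathcal V|^2)$ in (c) are the largest possible, even for the plain multicommodity flow bound.

## 5 Combinatorial cuts

The ladder is a special construction and relies on one-way links. We now show that a linear gap for local cuts depends on neither feature. A network is *full-duplex* if every link has a reverse link of the same capacity. As before, the two directions may have different weights.

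Let $\Gamma$ be a strongly connected directed graph. A *path system* $\mathcal P$ specifies a simple path $\pi(v,t)$ for every ordered pair of nodes. It is *subpath-closed* if every subpath of a member is a member. Such systems correspond to the single-path routings with complete tables that satisfy the transit and cycle inequalities of [1].

**Theorem 5.1.** Let $\Gamma$ have $p$ links, and let $\mathcal P$ be a subpath-closed system whose routing $u$ is not admissible. For every $N\ge1$ there is a full-duplex network with $O(p^2N)$ links, two capacity values and $\theta^*\ge N$, which has a single-path routing $\hat u$ of congestion at most 1. Moreover, there is a map $\iota$ from its nodes to those of $\Gamma$ such that $\hat u$ is realizable on $T$ whenever $u$ is realizable on $\iota(T)$.

**Proof.** Links unused by $\mathcal P$ do not affect realizability, so delete them. Every remaining link is then a member of $\mathcal P$.

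*The network.* Call an ordered pair of links $(e,e')$ *excluded* if no member of $\mathcal P$ uses $e$ and later $e'$. All pairs $(e,e)$ are excluded.

Put $m=4N$. For each excluded pair, insert a block of consecutive new nodes $g_1,\dots,g_m$ into $e$ and a block $f_1,\dots,f_m$ into $e'$. Number both in the direction of the link. For a pair $(e,e)$, put the $f$-block before the $g$-block. All blocks are disjoint. Denote the subdivided graph by $\Gamma'$, and call the nodes of $\Gamma$ *old*.

For each excluded pair add a node $\tau$, chords $g_if_i$, *exits* $f_i\tau$, and a unit demand from each $g_i$ to $\tau$. Then add the reverse of every link. Between each ordered pair of old nodes add a demand $L=3pN$.

The links of $\Gamma'$ and their reverses are *wide*, with capacity $p^2L$. All other links are *narrow*, with capacity 1.

*The lower bound.* Suppose $\theta(w)<N$. We first show that shortest paths between old nodes contain only wide links.

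Otherwise take such a path to an old node $t$, and let $v$ be its last old node before the first narrow link. At least $L/p$ units of the demand $(v,t)$ start along the rest of this path. A table never contains a link together with its reverse. So these units are not divided until they meet a node with a narrow link in the table of $t$. There they are divided at most three ways. The narrow link carries at least $L/(3p)=N$, a contradiction.

Next, no shortest path between old nodes traverses a whole $g$-block and later the corresponding $f$-block, in whatever directions. Suppose one did. Then every shortest $g_i$–$f_j$ path could be substituted into it, and would therefore be wide.

Each of the $m$ unit demands to $\tau$ would thus enter the $f$-block at one of its ends, move along it, and leave by an exit. At least $m/2$ units would enter at the same end. The first exit used from that end would carry at least $m/4=N$, again a contradiction.

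A backward traversal of a subdivided link $e$ meets the blocks of $(e,e)$ in the prohibited order. Hence every shortest path between old nodes corresponds to a path $e_1\cdots e_r$ of $\Gamma$ that contains no excluded pair.

Such a path belongs to $\mathcal P$, by induction on $r$. The case $r=1$ was noted above. For $r\ge2$, some member of $\mathcal P$ uses $e_1$ and later $e_r$. Between them it follows $\pi(b(e_1),a(e_r))$, which by induction is the possibly empty path $e_2\cdots e_{r-1}$. So $e_1\cdots e_r$ is a subpath of a member.

Summing $w$ along each subdivided link now gives weights on $\Gamma$ that realize $u$. This is impossible, so $\theta^*\ge N$.

*The routing.* Put $\iota(v)=v$ for old nodes and $\iota(v)=a(e)$ for nodes inserted into $e$. Put $\iota(\tau)=\iota(f_m)$, where $f_m$ belongs to the block of $\tau$.

Extend $\mathcal P$ to $\Gamma'$ as follows. If $t$ follows $v$ inside the same subdivided link, $\pi'(v,t)$ goes there directly. Otherwise it advances to an old node if necessary, follows $\mathcal P$ to $\iota(t)$, and continues to $t$. This system is again subpath-closed.

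The *candidate links* for a destination $t$ in $\Gamma'$ are:

- the first links of the paths $\pi'(v,t)$;
- the chords $gf$ for which $f$ lies on $\pi'(g,t)$;
- the links $\tau f_m$, for all excluded pairs.

For a destination $\tau$, take the candidates of its node $f_m$, remove $\tau f_m$, and add the exits into $\tau$. Every candidate graph is acyclic.

Give a chord $gf$ the cost $-m|\pi'(g,f)|^2$, where $|\cdot|$ counts links. Give the exit $f_i\tau$ the cost $i$, and all other links the cost 0. Perturb the costs by less than $1/2$ in total to remove ties. Let $\hat u$ route along cheapest candidate paths.

A demand between old nodes meets no candidate chord, because its path contains no excluded pair. It follows $\pi'$.

Consider the unit demand from $g_i$ to $\tau$. Put $\ell=|\pi'(g_i,f_i)|$, which is the same for all $i$. If a candidate path uses a chord $g_jf_j$ of this excluded pair, then $j\ge i$ and it uses no other chord. Its unperturbed cost is at least $-m\ell^2+i$, with equality only for $g_if_i\tau$.

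On any other candidate path, the chords bypass disjoint parts of $\pi'(g_m,f_1)$. The cost of such a path is at least

$$-m(\ell-1)^2+1>-m\ell^2+i .$$

Each unit demand therefore uses its own chord and exit, and $\hat u$ has congestion at most 1.

*Realizability.* Let weights on $\Gamma$ realize $u$ on $\iota(T)$. Divide each weight into positive parts along its subdivided link, and let $d$ be the resulting distance in $\Gamma'$. Extend the weights as follows:

- a chord $gf$ gets weight $d(g,f)$;
- an exit $f_i\tau$ gets weight $d(f_i,f_m)+1$;
- each link $\tau f_m$ gets weight 1;
- all other reverse links get a weight so large that they are never used.

Distances within $\Gamma'$ are unchanged, and passing through a node $\tau$ is strictly longer. The distance from a node $v$ of $\Gamma'$ to $\tau$ is $d(v,f_m)+1$.

If $t$ is a node of $\Gamma'$ with $\iota(t)\in\iota(T)$, then every $\pi'(v,t)$ is the unique shortest path in $\Gamma'$. So a chord $gf$ begins a shortest path to $t$ exactly when $f$ lies on $\pi'(g,t)$. It follows that, for each destination in $T$, the shortest-path links are exactly its candidates. Adding a sufficiently small positive multiple of the costs to the weights realizes $\hat u$ on $T$. □

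**Corollary 5.2.** For all $k\ge2$ and $N\ge1$ there is a full-duplex network with $O(k^2N)$ links and two capacity values in which $\theta_k\le1$ and $\theta^*\ge N$. For every fixed $k\ge2$, the worst-case ratio $\theta^*/\theta_k$ in such networks is $\Theta(|\mathcal E|)$.

**Proof.** Take network (a) of Theorem 4.1 with parameter $k$, and a member of its set $\mathcal H$. This routing is $k$-consistent and inadmissible.

Add a node $o$ with links to and from every node. Route pairs involving $o$ directly, and route previously unconnected pairs through $o$. Equal and sufficiently large weights on the new links show that the routing remains $k$-consistent. It is still inadmissible. It is also subpath-closed, because any two of its tables are realizable together.

Apply Theorem 5.1 with $p=O(k)$. The upper bound on the ratio is Proposition 2.1. □

## 6 Final remarks

In the worst case, neither integrality with all local cuts nor a perfect description of $\mathcal U$ improves on the multicommodity flow guarantee by more than a constant factor. This is a worst-case statement and does not contradict the gains observed in [1].

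The results indicate where stronger methods must differ. Theorem 4.2 does not cover inequalities derived from the flow model and admissibility together, including general-purpose cuts generated from the combined formulation. Nor does it cover branching on quantities other than $u$, such as comparisons of path lengths.

Two questions remain. For full-duplex networks we obtain the gap $\Omega(|\mathcal E|/k^2)$ and no bound on the tree size. We do not know whether all of Theorem 4.1 extends to them. Also, all our constructions use widely different capacities. We do not know the worst-case gap between subpath-closed and admissible single-path routings when all capacities are equal.
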